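# Time integration of ordinary differential equations reduced via autoencoders: order barriers and convergence of infinite order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bound of Ballini et al. for autoencoder-based model reduction contains the term $\Delta t^P$, where $P$ is the order of the linear multistep scheme used in the latent space. We determine how far the choice of the autoencoder can improve this exponent. We consider a smooth autonomous ODE on a compact subset of an $m$-manifold, arbitrary initial states in this set, uniform timesteps, exact starting values, and exact autoencoders with smooth encoder and Lipschitz decoder. If the set contains no equilibrium, we construct an autoencoder of latent dimension $2m+2$ for which Forward Euler, and every other convergent multistep scheme, converges faster than any power of $\Delta t$. The autoencoder does not depend on the scheme, the timestep or the final time. Conversely, no autoencoder of any latent dimension exceeds order $P$ if the set has an interior equilibrium whose linearization on the manifold has a nonzero eigenvalue. With the latent right-hand side of Ballini et al., no differentiable decoder exceeds order $P$ on a closed orbit whose period is at most the final time. For Forward Euler on such an orbit, three latent variables are necessary and sufficient to exceed first order.

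## 1 Introduction

Large systems of ordinary differential equations (ODEs) arise whenever an evolution problem is discretized in space, and they often have to be solved for many different data. When the solutions stay on a set of low dimension, an autoencoder can lower the cost. The encoder maps the initial state to a few latent variables, a small ODE is advanced by a standard scheme, and the decoder returns to the original variables.

Several versions of this strategy have been studied. Lee and Carlberg [10] project the equations onto the manifold described by a decoder. Otto, Macchio and Rowley [13] obtain the latent right-hand side from the Jacobian of the encoder. Farenga et al. [6] show that a latent model inherits consistency, zero-stability and convergence from a Runge–Kutta scheme; see also the recent discrete estimates for learned dynamics in [7].

Our starting point is the work of Ballini et al. [1], who combine the Jacobian of the encoder with a linear multistep scheme of order $P$. Their global convergence theorem [1, Theorem 6] bounds the error of the reconstructed solution on $[0,T]$ by

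$$
L_\Psi(\varepsilon_{\Psi'}+\varepsilon_{F_n}T)e^{L_{F_n}T}+L_\Psi C_1\Delta t^P+\varepsilon_\Psi. \tag{1}
$$

Here $\varepsilon_{\Psi'}$, $\varepsilon_\Psi$, $\varepsilon_{F_n}$ are the errors of the networks that approximate the encoder, the decoder and the latent right-hand side, and $L_\Psi$, $L_{F_n}$ are Lipschitz constants. Only the middle term survives when the networks are exact.

In (1) the order is a property of the scheme alone. However, exact autoencoders are far from unique, and the truncation error depends on their derivatives [1, Section 5.2]. It is therefore natural to ask whether a good autoencoder can raise the exponent. One case is immediate: if time and the parameters are smooth coordinates on the solution set, they can serve as latent variables, and every scheme is exact. For periodic, quasi-periodic or chaotic motion, time is not a function of the state, and this choice is unavailable.

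Numerical analysis offers several ways to exceed the nominal order of a scheme. Effective order [3] and error-inhibiting schemes with post-processing [5] gain finitely many orders through corrections designed for a given method. Energy conservation gains one order for certain Hamiltonian problems [15], and complex timesteps give superconvergence for linear problems [12]. In machine learning, Kelly et al. [9] penalize high derivatives of the trajectories to make a learned ODE cheaper to integrate. We are not aware of an earlier improvement of the exponent in (1) for general recurrent dynamics, or of a lower bound valid for all autoencoders.

We show that, for smooth autonomous dynamics without equilibria and with uniform timesteps, one fixed autoencoder gives every convergent multistep scheme infinite order. It uses one more latent variable than the bound $2m+1$ of [1, Theorem 4]. The encoder confines all but a negligible part of the discretization error to two coordinates of a redundant description of the state, and the decoder corrects them. We also prove that the conclusion can fail if equilibria are admitted, if the decoder must be differentiable, if the timestep varies, or if the right-hand side depends on a parameter that is not part of the state.

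The construction combines classical ideas. These are the accuracy of equispaced quadrature for smooth periodic integrands [17], disjoint local cross-sections of a flow [2], generic projections [16], and the correction of sparse errors by real linear codes [4].

Section 2 fixes the setting and lists the results. Section 3 reduces the problem to a quadrature. The lower bounds are proved in Section 4, and the autoencoder is built in Section 5. Section 6 examines three test cases analytically.

## 2 Problem setup

We consider the $N$-ODE $\dot u_N=F_N(u_N)$, where $F_N:\mathbb R^N\to\mathbb R^N$ is smooth, meaning $C^\infty$. We assume that $F_N$ is tangent to a smooth embedded $m$-manifold $\mathcal S\subset\mathbb R^N$ without boundary, $m\ge1$, and that the states of interest form a compact set $\mathcal M\subset\mathcal S$. The set $\mathcal M$ need not be invariant.

A *trajectory of length $t$* is a solution $u:[0,t]\to\mathcal M$. Its initial state plays the role of the parameter and may be any point of $\mathcal M$. Parameters in $F_N$ are covered only if they are appended to the state (see Section 6.3). A *closed orbit* is a nonconstant periodic orbit. For a smooth function $f$ we write $\mathcal Df=J_fF_N$ for its derivative along the flow. All norms are Euclidean.

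**Definition 1 (Exact autoencoder).** An exact autoencoder of latent dimension $n$ consists of a smooth encoder $\Psi':\mathbb R^N\to\mathbb R^n$ and a bounded Lipschitz decoder $\Psi:\mathbb R^n\to\mathbb R^N$ such that $\Psi\circ\Psi'=\mathrm{Id}$ on $\mathcal M$.

As in [1], the prime in $\Psi'$ is not a derivative. The right-hand side of the $n$-ODE is the Lipschitz map

$$
F_n(z)=J_{\Psi'}(\Psi(z))F_N(\Psi(z))=(\mathcal D\Psi')(\Psi(z)). \tag{2}
$$

We set $h=\Delta t$ and $t_k=kh$. Given a trajectory $u$, a scheme with $q$ steps and $\alpha_q=1$ computes

$$
\sum_{j=0}^q\alpha_jz^{k+j}=h\sum_{j=0}^q\beta_jF_n(z^{k+j}),\qquad z^k=\Psi'(u(t_k))\quad\text{for }k<q. \tag{3}
$$

These equations have a unique solution for small $h$. Forward Euler (FE) needs only the initial state.

Let $\rho(\zeta)=\sum\alpha_j\zeta^j$ and $\sigma(\zeta)=\sum\beta_j\zeta^j$. By a *scheme* we always mean a consistent and zero-stable one [8, Chapter III]. Thus $\rho(1)=0$ and $\rho'(1)=\sigma(1)\ne0$, and there is a constant $C_0$ such that every sequence satisfies

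$$
\|\epsilon^k\|\le C_0\Big(\max_{j<q}\|\epsilon^j\|+\sum_{l=0}^{k-q}\Big\|\sum_{j=0}^q\alpha_j\epsilon^{l+j}\Big\|\Big). \tag{4}
$$

Near $\xi=0$ we have the expansion

$$
\frac{\xi\,\sigma(e^\xi)}{\rho(e^\xi)}=1+\sum_{r\ge1}a_r\xi^r. \tag{5}
$$

The order $P$ of the scheme is the least $r$ with $a_r\neq0$. For FE, $P=1$ and $a_1=-1/2$.

**Definition 2 (Reconstruction error).** For $T>0$ we set $e_T(h)=\sup\|\Psi(z^k)-u(t_k)\|$, where the supremum is over all $k$ with $t_k\le T$ and all trajectories of length $t_k$.

By (4) and the discrete Grönwall lemma, an error of size $\epsilon$ in the starting values changes $z^k$ by $\mathcal O(\epsilon)$. The lower bounds below therefore persist for starting errors $o(h^P)$.

### 2.1 Detailed outline

The main results, in order of appearance, are the following.

- **Theorem 1.** *Barrier at an equilibrium.* If $\mathcal M$ has an interior equilibrium whose linearization on $\mathcal S$ has a nonzero eigenvalue, then $e_T(h)\ge ch^P$ for every exact autoencoder and all small $h$.
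- **Theorems 2 and 3.** *Differentiable decoders.* Suppose that $\mathcal M$ contains no equilibrium. A differentiable decoder can exceed order $P$ if and only if $\mathcal M$ contains no closed orbit of period at most $T$. In that case the error can be made zero, with a latent dimension that depends on the flow and on $T$.
- **Theorem 4.** *Infinite order.* If $\mathcal M$ contains no equilibrium, one exact autoencoder with $n=2m+2$ gives $e_T(h)=\mathcal O(h^p)$ for every scheme, every $T$ and every $p$. For FE, Corollary 1 replaces $\Delta t^P$ by $\Delta t^p$ in (1).

In particular, let $\mathcal M=\mathcal S$ be a closed manifold on which no equilibrium has a nilpotent linearization. Then the best attainable order is exactly $P$ if there is an equilibrium, and it is infinite otherwise.

## 3 Preliminary properties

Unless stated otherwise, constants may depend on the ODE, the autoencoder, the scheme and $T$. They do not depend on $h$, $k$ or the trajectory.

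The map (2) sees the latent state only through the decoder. If the decoder were always right, the scheme would reduce to a quadrature along the true trajectory. For a smooth $f$, we define this quadrature $Q^k=Q^k[f]$ by

$$
\sum_{j=0}^q\alpha_jQ^{k+j}=h\sum_{j=0}^q\beta_j\,\mathcal Df(u(t_{k+j})),\qquad Q^k=f(u(t_k))\quad\text{for }k<q.
$$

It is linear in $f$ and acts componentwise. We set $d_T(h)=\sup\|\Psi(Q^k[\Psi'])-u(t_k)\|$, with the same supremum as in Definition 2.

**Proposition 1 (Reduction to a quadrature).** *There is $C>0$ such that $C^{-1}d_T(h)\le e_T(h)\le Cd_T(h)$ for small $h$.*

*Proof.* Let $E_l=\|\Psi(z^l)-u(t_l)\|$. The function $\mathcal D\Psi'$ is Lipschitz on a ball containing the range of $\Psi$. Subtracting the two recurrences and using (4) gives $\|z^k-Q^k[\Psi']\|\le Ch\sum_{l\le k}E_l$. Hence

$$
\Big|\,E_k-\|\Psi(Q^k[\Psi'])-u(t_k)\|\,\Big|\le L_\Psi Ch\sum_{l\le k}E_l. \tag{6}
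$$

Since $E_l\le e_T(h)$ and $(k+1)h\le T+h$, the first inequality follows. The second follows from (6) and the discrete Grönwall lemma when $L_\Psi Ch\le1/2$. ∎

The next statement is a form of the Euler–Maclaurin formula: the quadrature error is governed by the two ends of the trajectory.

**Proposition 2 (Quadrature error).** *Let $f$ be smooth, $p\geq1$, $y=f\circ u$ and $Y=y+\sum_{r=1}^pa_rh^ry^{(r)}$. For every constant $\kappa$, and for $k\ge q$ with $t_k\le T$,*

$$
\|Q^k[f]-Y(t_k)+\kappa\|\le C_0\max_{j<q}\|y(t_j)-Y(t_j)+\kappa\|+C_{f,p}h^{p+1}. \tag{7}
$$

*In particular:*

1. *For all $k$ with $t_k\le T$, $\;Q^k[f]=y(t_k)+a_Ph^P\big(y^{(P)}(t_k)-y^{(P)}(0)\big)+\mathcal O(h^{P+1})$.*
2. *If $\mathcal Df$ equals a constant $c$ on an open subset of $\mathcal S$ that contains $u(t_0),\dots,u(t_{q-1})$ and $u(t_k)$, then $\|Q^k[f]-y(t_k)\|\le C_{f,p}h^{p+1}$.*

*Proof.* The derivatives $y^{(r)}=(\mathcal D^rf)\circ u$ are bounded uniformly over all trajectories, because $\mathcal M$ is compact. By (5) and $\rho(1)=0$,

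$$
\rho(e^\xi)\Big(1+\sum_{r=1}^pa_r\xi^r\Big)-\xi\sigma(e^\xi)=\mathcal O(\xi^{p+2}).
$$

Taylor's formula therefore gives

$$
\sum_j\alpha_j\big(Y(t+jh)-\kappa\big)-h\sum_j\beta_j\dot y(t+jh)=\mathcal O(h^{p+2}).
$$

Applying (4) to $Q^k-Y(t_k)+\kappa$ proves (7).

For the first item, take $p=P$ and $\kappa=a_Ph^Py^{(P)}(0)$. The maximum in (7) is then $\mathcal O(h^{P+1})$, and the case $k<q$ is immediate. For the second item, take $\kappa=a_1hc$. Then $Y-\kappa=y$ at $t_0,\dots,t_{q-1}$ and at $t_k$. ∎

Propositions 1 and 2 recover the bound $e_T(h)=\mathcal O(h^P)$ of [1] for every exact autoencoder.

## 4 Order barriers

### 4.1 Equilibria

Near an equilibrium the encoder is almost linear. The discretization error is then almost tangent to the encoded manifold, and the decoder cannot distinguish it from a change of state.

**Theorem 1 (Barrier at an equilibrium).** *Let $x_*$ be an equilibrium in the interior of $\mathcal M$ relative to $\mathcal S$, and let $A$ be the linearization of $F_N$ on $T_{x_*}\mathcal S$. Assume that $A^{P+1}\ne0$, as is the case if $A$ has a nonzero eigenvalue. Then, for every exact autoencoder and every $T>0$,*

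$$
\liminf_{h\to0}h^{-P}e_T(h)>0. \tag{8}
$$

*This remains true if $F_n$ in (3) is replaced by any Lipschitz map that agrees with (2) on $\Psi'(\mathcal M)$.*

*Proof.* We work in a bi-Lipschitz smooth chart centered at $x_*$ whose domain lies in $\mathcal M$. In this chart the vector field is $X(v)=Av+\mathcal O(\|v\|^2)$, and the encoder is a smooth map $E(v)$. Put $J_0=J_E(0)$. By induction on $l\ge1$,

$$
\mathcal D^lE(v)=J_0A^lv+\mathcal O(\|v\|^2).
$$

Fix $v_0$ with $A^{P+1}v_0\ne0$. For small $r>0$, let $v$ and $\tilde v$ solve

$$
\dot v=X(v),\qquad \dot{\tilde v}=X(\tilde v)+a_Ph^PA^{P+1}\tilde v,\qquad v(0)=\tilde v(0)=rv_0.
$$

In the rest of the proof the constants are independent of $r$ and $h$. Both solutions are $\mathcal O(r)$ on $[0,T]$, and their difference is $\mathcal O(rh^P)$. Since $v(t)=re^{tA}v_0+\mathcal O(r^2)$, variation of constants gives

$$
\tilde v(t)-v(t)=a_Ph^Pr\,t\,e^{tA}A^{P+1}v_0+\mathcal O\big(h^P(r^2+h)\big). \tag{9}
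$$

The curve $\tilde y=E(\tilde v)$ lies in $\Psi'(\mathcal M)$, where $F_n$ is prescribed. Consequently

$$
\dot{\tilde y}-F_n(\tilde y)=a_Ph^P\big(J_0A^{P+1}\tilde v+\mathcal O(r^2)\big),\qquad
\tilde y^{(P+1)}=J_0A^{P+1}\tilde v+\mathcal O(r^2+h).
$$

By (5), $\rho(e^\xi)-\xi\sigma(e^\xi)=-\sigma(1)a_P\xi^{P+1}+\mathcal O(\xi^{P+2})$. Thus

$$
\sum_j\alpha_j\tilde y(t+jh)-h\sum_j\beta_j\dot{\tilde y}(t+jh)=-\sigma(1)a_Ph^{P+1}\tilde y^{(P+1)}(t)+\mathcal O(h^{P+2}).
$$

When $\dot{\tilde y}$ is replaced by $F_n(\tilde y)$ on the left, the leading terms cancel. Hence $\tilde y(t_k)$ satisfies the recurrence in (3) with defect $\mathcal O(h^{P+1}(r^2+h))$.

Let $z^k$ be the numerical solution associated with the trajectory $v$. By (9), its starting values differ from those of $\tilde y$ by $\mathcal O(h^{P+1})$. Then (4) and the discrete Grönwall lemma give

$$
\|z^k-\tilde y(t_k)\|\le Ch^P(r^2+h).
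$$

The decoder is Lipschitz and maps $\tilde y(t_k)$ to the point with coordinates $\tilde v(t_k)$. Taking $k=\lfloor T/h\rfloor$ in (9), we obtain

$$
e_T(h)\ge h^P\big(cr-C(r^2+h)\big)
$$

with $c>0$. It suffices to fix $r$ small. ∎

### 4.2 Differentiable decoders

**Theorem 2 (Barrier for differentiable decoders).** *Let $\gamma:[-T,0]\to\mathcal M$ be a solution, with $x=\gamma(0)$ and $F_N(x)\ne0$. Consider an exact autoencoder whose decoder is differentiable at the single point $\Psi'(x)$. Then (8) holds in each of the following cases:*

1. *$\gamma$ lies on a closed orbit of period at most $T$;*
2. *$T\|F_N(x)\|>P^2L_\Psi\operatorname{diam}\Psi'(\mathcal M)$.*

*Proof.* Suppose that (8) fails. By Proposition 1, $d_T(h)=o(h^P)$ along a sequence $h\to0$. Put $y=\Psi'\circ\gamma$ and $J=J_\Psi(\Psi'(x))$.

Given $s\in(0,T]$, take $k=\lfloor s/h\rfloor$ and the trajectory $u(t)=\gamma(t-t_k)$, which ends at $x$. Proposition 2 and the differentiability of $\Psi$ give

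$$
\Psi(Q^k[\Psi'])-x=a_Ph^PJ\big(y^{(P)}(0)-y^{(P)}(-s)\big)+o(h^P).
$$

Therefore $Jy^{(P)}$ is constant on $[-T,0]$. On this interval, the function

$$
\pi(t)=\big\langle F_N(x),Jy(t)\big\rangle/\|F_N(x)\|
$$

is then a polynomial of degree at most $P$. Differentiating $\Psi(y(t))=\gamma(t)$ from the left at $t=0$ shows that $\dot\pi(0)=\|F_N(x)\|>0$.

In the first case, $\pi$ extends to a smooth periodic function whose derivative of order $P+1$ vanishes over a whole period. Such a function is constant, which is a contradiction.

In the second case we use Markov's inequality. On an interval of length $T$, the derivative of a polynomial of degree at most $P$ is bounded by $P^2/T$ times its oscillation. The oscillation of $\pi$ is at most $L_\Psi\operatorname{diam}\Psi'(\mathcal M)$, which contradicts the hypothesis. ∎

The condition on the period in the first case is sharp.

**Theorem 3 (Exact integration in the absence of short closed orbits).** *Suppose that $\mathcal M$ contains neither an equilibrium nor a closed orbit of period at most $T$. Then there is an exact autoencoder with smooth decoder such that, for every scheme, $e_T(h)=0$ for all small $h$.*

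*Proof.* For $x\in\mathcal M$, consider the longest trajectory of length at most $T$ that ends at $x$. By hypothesis it is injective. By the long flow-box theorem [14, Chapter 3], it lies in a chart of $\mathcal S$ in which the vector field is constant. Let $K_x$ be a compact neighborhood of this arc inside the chart.

There is a neighborhood $O_x$ of $x$ in $\mathcal M$ such that every trajectory of length at most $T$ ending in $O_x$ stays in $K_x$. Otherwise, a limit of trajectories would end at $x$ and meet the complement of the interior of $K_x$.

Choose a finite subcover $O_1,\dots,O_\ell$, with corresponding sets $K_j$. Let $\Phi_j:\mathbb R^N\to\mathbb R^m$ be smooth and equal to the chart on $K_j$. Let $\Theta_j\in C_c^\infty(\mathbb R^m,\mathbb R^N)$ satisfy $\Theta_j\circ\Phi_j=\mathrm{Id}$ on $K_j$. Let $\Phi_0:\mathbb R^N\to\mathbb R^{2m+1}$ be linear and injective on $\mathcal M$, as almost every linear map is [16]. Finally, take $\varphi_j\in C_c^\infty(\mathbb R^{2m+1})$ with sum one near $\Phi_0(\mathcal M)$ and with $\operatorname{supp}\varphi_j$ disjoint from $\Phi_0(\mathcal M\setminus O_j)$. Then

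$$
\Psi'=(\Phi_0,\Phi_1,\dots,\Phi_\ell),\qquad
\Psi(z_0,z_1,\dots,z_\ell)=\sum_{j=1}^\ell\varphi_j(z_0)\Theta_j(z_j)
$$

is an exact autoencoder.

Let a trajectory end at $x=u(t_k)$. By Proposition 2, $Q^k[\Phi_0]=\Phi_0(x)+\mathcal O(h)$. For small $h$, the weights $\varphi_j(Q^k[\Phi_0])$ thus sum to one, and the $j$th weight vanishes unless $x\in O_j$. If $x\in O_j$, then $\Phi_j\circ u$ is affine in time, so consistency gives $Q^k[\Phi_j]=\Phi_j(x)$. Hence $d_T(h)=0$, and Proposition 1 applies. ∎

**Remark 1.** The latent dimension in Theorem 3 cannot be bounded in terms of $m$. Let $\mathcal M$ be a closed orbit $\gamma$ of period $\tau>T$, and suppose that (8) fails for a differentiable decoder. Apply the proof of Theorem 2 at each point of the orbit. For every open arc of length $\tau-T$, it gives a nonzero linear combination of the components of $(\Psi'\circ\gamma)^{(P+1)}$ that vanishes outside the arc. Disjoint arcs give independent functions, so $n\ge\lfloor\tau/(\tau-T)\rfloor$.

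**Remark 2.** Unlike Theorem 1, Theorem 2 uses the values of (2) off $\Psi'(\mathcal M)$. For the rotation of the unit circle in $\mathbb C$, FE applied to $\dot z=iz$ and followed by the decoder $z/|z|$ advances the phase by $\arctan h$, which gives order two (compare [15]). Formula (2) gives instead $\dot z=iz/|z|$, and order one.

## 5 An error-correcting autoencoder

In this section $\mathcal M$ contains no equilibrium. After shrinking $\mathcal S$, we may assume that $F_N\neq0$ on $\mathcal S$.

We look for coordinates that move at constant speed except on pairwise disjoint sets, one set for each coordinate. By Proposition 2, a coordinate has a significant error only if the trajectory starts or ends in its set. At most two coordinates are then wrong, and enough redundancy lets us recover the state from the others.

### 5.1 Coordinates with constant speed outside disjoint sets

Every point of $\mathcal S$ is the origin of a chart $(s,\eta)\in\mathbb R\times\mathbb R^{m-1}$ in which $\mathcal D=\partial_s$. For small $\delta>0$, the chart contains the *box* $B=\{|s|\le3\delta,\ \|\eta\|\le2\delta\}$. The *core* of $B$ is $\{|s|<\delta,\ \|\eta\|<\delta\}$. Its *end segments* are the sets $\{\delta<\pm s<2\delta,\ \eta=\eta_0\}$ with $\|\eta_0\|\le2\delta$.

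We fix boxes $B_1,\dots,B_\ell$, each with its own chart and its own $\delta$, whose cores cover $\mathcal M$ and which satisfy the following separation property.

**(S)** For distinct $x,x'\in\mathcal M$, there is a box whose core contains $x$ and for which $x'$ lies either in the core or outside the box.

To obtain (S), take any finite cover of $\mathcal M$ by cores, with Lebesgue number $\lambda$. Then add finitely many boxes of diameter less than $\lambda$ whose cores also cover $\mathcal M$.

We also fix functions $\varphi_j\in C_c^\infty(\mathcal S)$, supported in the core of $B_j$, whose sum is one on an open neighborhood $W\subset\mathcal S$ of $\mathcal M$. In particular, the cores cover $W$.

**Definition 3 (Gate).** A gate is a nonnegative $\omega\in C_c^\infty(\mathcal S)$ that does not vanish identically on any end segment of $B_1,\dots,B_\ell$.

**Proposition 3 (Disjoint gates).** *For every integer $M\geq1$ there are $M$ gates with pairwise disjoint supports.*

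*Proof.* For a given box, consider the functions $g\in C_c^\infty(\mathcal S)$ that are nonconstant on each of its end segments. They form an open set in the uniform norm, because the least oscillation of such a $g$ over these segments is positive by compactness.

They also form a dense set. Indeed, add to any $g$ the function $\epsilon\sin(s/\epsilon^2)$, multiplied by a cutoff that is supported in the chart and equals one on the box. For small $\epsilon$, the derivative $\partial_sg+\epsilon^{-1}\cos(s/\epsilon^2)$ is nonzero somewhere on every end segment.

A finite intersection of open dense sets is nonempty. Hence there are $g$ and $\epsilon_0>0$ such that $g$ has oscillation at least $2\epsilon_0$ on every end segment of every box. Choose nonzero, nonnegative, smooth $\epsilon_0$-periodic functions $\psi_1,\dots,\psi_M$ on $\mathbb R$ with disjoint supports. Let $\chi\in C_c^\infty(\mathcal S)$ be nonnegative and equal to one on all boxes. The functions $\omega_i=\chi\cdot(\psi_i\circ g)$ are the required gates. ∎

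**Proposition 4 (Coordinates attached to a gate).** *Let $\omega$ be a gate, and let $B$ be one of the boxes. There are $f^0,\dots,f^m\in C_c^\infty(\mathcal S)$ such that:*

1. *each $\mathcal Df^l$ is constant on $W\setminus\operatorname{supp}\omega$;*
2. *$f^0=1$ and $(f^1,\dots,f^m)=(s,\eta)$ on the core of $B$, and $f^0=0$ outside $B$.*

*Proof.* Let $\lambda^\pm(s)\ge0$ be smooth and positive exactly for $\delta<\pm s<2\delta$. On $B$ define

$$
H^\pm(s,\eta)=\frac{\int_{-3\delta}^s\lambda^\pm(t)\,\omega(t,\eta)\,dt}{\int_{-3\delta}^{3\delta}\lambda^\pm(t)\,\omega(t,\eta)\,dt}.
$$

The denominators are positive because $\omega$ is a gate. The function $H^\pm$ rises from zero to one along the corresponding end segments, and $\mathcal DH^\pm=0$ outside $\operatorname{supp}\omega$.

Let $\chi(\eta)$ be a cutoff equal to one for $\|\eta\|\le\delta$ and supported in $\|\eta\|<2\delta$. Set

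$$
f^0=\chi\,(H^--H^+),\qquad (f^2,\dots,f^m)=f^0\eta,
$$

extended by zero. These functions have the required values, and their derivatives along the flow vanish outside $\operatorname{supp}\omega$.

To construct $f^1$, we use all the boxes. In the chart of $B_j$, with the corresponding $\delta$ and $H^+$, put

$$
\theta_j(s,\eta)=\int_{-3\delta}^s\varphi_j(t,\eta)\,dt-H^+(s,\eta)\int_{-3\delta}^{3\delta}\varphi_j(t,\eta)\,dt.
$$

This function vanishes for $s\le-\delta$, for $s\ge2\delta$ and for $\|\eta\|\ge\delta$, so it extends smoothly by zero. Outside $\operatorname{supp}\omega$ we have $\mathcal D\theta_j=\varphi_j$. Hence $\theta=\sum_j\theta_j$ satisfies $\mathcal D\theta=1$ on $W\setminus\operatorname{supp}\omega$.

Finally, set $f^1=\theta+f^0\,(s-\theta)$, where $s$ is the coordinate of $B$. On the core, $f^1=s$. On $W\setminus\operatorname{supp}\omega$ we have $\mathcal Df^0=0$ and $\mathcal D\theta=1$, so $\mathcal Df^1=1$. ∎

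Take $M=4(m+1)\ell$ gates with disjoint supports $U_1,\dots,U_M$. For each box and each $l\in\{0,\dots,m\}$, take four versions of $f^l$, using a different gate for every function in the whole list. Extend these functions smoothly to $\mathbb R^N$ and collect them in a map $\Phi=(f_1,\dots,f_M)$. It has three properties.

- **(Φ1)** $\mathcal Df_i$ equals a constant $c_i$ on $W\setminus U_i$.
- **(Φ2)** $\Phi$ is injective on $\mathcal M$. This follows from (S) and Proposition 4.
- **(Φ3)** For $x\in W$ and $0\ne v\in T_x\mathcal S$, the vector $J_\Phi(x)v$ has at least four nonzero entries. Indeed, $x$ lies in a core, where each chart coordinate occurs four times among the $f_i$.

### 5.2 Dimensionality reduction and decoding

The open sets $W_i=W\setminus\bigcup_{l\ne i}U_l$ cover $W$. We write $V_{ijj'}$ for the subspace of $\mathbb R^M$ spanned by the coordinate vectors with indices $i$, $j$, $j'$.

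**Proposition 5 (Latent dimension).** *Let $n=2m+2$. There is a linear map $\Pi:\mathbb R^M\to\mathbb R^n$ such that $\Pi\Phi$ is injective on $\mathcal M$ and*

$$
\Pi J_\Phi(x)v\notin\Pi V_{ijj'}\qquad\text{for all } i,j,j',\quad x\in W_i,\quad 0\ne v\in T_x\mathcal S. \tag{10}
$$

*Proof.* We use Whitney's dimension count. Let $\Gamma$ be a smooth map from a manifold $\Omega$ of dimension less than $n$ to $\mathbb R^M\setminus\{0\}$. The pairs $(\varpi,\Pi)$ with $\Pi\Gamma(\varpi)=0$ form a manifold of dimension $\dim\Omega+nM-n<nM$. Therefore almost every $\Pi$ annihilates no value of $\Gamma$.

The nonzero differences $\Phi(x)-\Phi(x')$, with $x,x'\in\mathcal S$, depend on $2m<n$ parameters. By (Φ2), almost every $\Pi\Phi$ is injective on $\mathcal M$.

For (10), cover $W_i$ by countably many charts $\{|s|<r,\ \|\eta\|<r\}\subset W_i$ in which $\mathcal D=\partial_s$. In such a chart, (Φ1) gives $f_l=c_ls+g_l(\eta)$ for $l\ne i$. Write $v=(v_s,v_\eta)$ and normalize it to unit length. Modulo $V_{ijj'}$, the vector $J_\Phi v$ has the entries $c_lv_s+\nabla g_l(\eta)\cdot v_\eta$, which do not depend on $s$. The vectors $J_\Phi v+w$ with $w\in V_{ijj'}$ are thus smoothly parametrized by at most

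$$
(m-1)+(m-1)+3=2m+1<n
$$

variables. They are nonzero by (Φ3). Hence almost every $\Pi$ satisfies (10). ∎

We fix such a $\Pi$. We call a pair $(x,w)\in\mathcal M\times\mathbb R^M$ *correctable* if at most one index $j$ satisfies both $w_j\ne0$ and $x\notin U_j$.

**Proposition 6 (Stable decoding).** *There are $r_0,L>0$ such that all correctable pairs $(x,w)$ and $(x',w')$ with $\|w\|,\|w'\|\le r_0$ satisfy*

$$
\|x-x'\|\le L\,\big\|\Pi(\Phi(x)+w)-\Pi(\Phi(x')+w')\big\|.
$$

*Proof.* Otherwise there are correctable pairs with $w_\nu,w'_\nu\to0$ and $x_\nu\ne x'_\nu$ such that

$$
\frac{\Pi\big(\Phi(x_\nu)-\Phi(x'_\nu)\big)+\Pi(w_\nu-w'_\nu)}{\|x_\nu-x'_\nu\|}\longrightarrow0. \tag{11}
$$

Pass to a subsequence along which $x_\nu$ and $x'_\nu$ converge. Since $\Pi\Phi$ is injective on $\mathcal M$, they have the same limit $x$. Choose $i$ with $x\in W_i$.

For large $\nu$ both points lie in $W_i$. Along a further subsequence, $w_\nu-w'_\nu$ then belongs to a fixed $V_{ijj'}$, and $(x_\nu-x'_\nu)/\|x_\nu-x'_\nu\|$ converges to a unit vector $v\in T_x\mathcal S$. The subspace $\Pi V_{ijj'}$ is closed, so (11) gives $\Pi J_\Phi(x)v\in\Pi V_{ijj'}$. This contradicts (10). ∎

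### 5.3 Global convergence

**Theorem 4 (Convergence of infinite order).** *Suppose that $\mathcal M$ contains no equilibrium. There is an exact autoencoder of latent dimension $n=2m+2$ with the following property. For every scheme, every $T>0$ and every integer $p\ge1$, there is a constant $C_p$ such that*

$$
e_T(h)\le C_p\,h^p\qquad\text{for all small }h.
$$

*Proof.* Set $\Psi'=\Pi\Phi$. For correctable pairs with $\|w\|\le r_0$, define

$$
\Psi\big(\Pi(\Phi(x)+w)\big)=x. \tag{12}
$$

By Proposition 6, this map is well defined and $L$-Lipschitz. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, and compose it with the projection onto a closed ball containing $\mathcal M$. The choice $w=0$ shows that the autoencoder is exact.

Consider a trajectory ending at $x=u(t_k)$, with $k\ge q$ and $t_k\le T$. The sets $U_i$ are compact and disjoint, and the points $u(t_0),\dots,u(t_{q-1})$ are within $\mathcal O(h)$ of each other. For small $h$, at most one of the sets $U_i$ therefore contains any of these points. Let $I$ consist of the index of that set, if it exists, and of the index $i$ with $x\in U_i$, if it exists. Write

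$$
Q^k[\Phi]=\Phi(x)+w+\tilde w,
$$

where $w$ is supported in $I$ and $\tilde w$ is supported outside $I$.

The pair $(x,w)$ is correctable, and $\|w\|=\mathcal O(h)$ by the first item of Proposition 2. Thus $\|w\|\le r_0$ for small $h$. For $l\notin I$, the open set $W\setminus U_l$ contains $x$ and all the starting points. By (Φ1) and the second item of Proposition 2, $\|\tilde w\|=\mathcal O(h^{p+1})$.

Since $Q^k[\Psi']=\Pi Q^k[\Phi]$, equation (12) gives

$$
\|\Psi(Q^k[\Psi'])-x\|\le L\|\Pi\|\,\|\tilde w\|=\mathcal O(h^{p+1}).
$$

For $k<q$ the error is zero. Proposition 1 concludes the proof. ∎

Exact starting values are not essential here. By Theorem 4, FE followed by decoding and encoding supplies starting values with error $\mathcal O(h^p)$.

**Corollary 1 (Approximation by neural networks).** *Take the autoencoder of Theorem 4. Let $N_{\Psi'}$ approximate $\Psi'$ within $\varepsilon_{\Psi'}$ on $\mathcal M$. Let $N_{F_n}$ and $N_\Psi$ approximate $F_n$ and $\Psi$ within $\varepsilon_{F_n}$ and $\varepsilon_\Psi$ on a set containing the FE iterates*

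$$
\hat z^0=N_{\Psi'}(u(0)),\qquad \hat z^{k+1}=\hat z^k+\Delta t\,N_{F_n}(\hat z^k).
$$

*Then, for every $p$, for small $\Delta t$ and for $t_k\le T$,*

$$
\|N_\Psi(\hat z^k)-u(t_k)\|\le L_\Psi(\varepsilon_{\Psi'}+\varepsilon_{F_n}T)e^{L_{F_n}T}+C_p\Delta t^p+\varepsilon_\Psi.
$$

*Proof.* The differences $\delta_k=\|\hat z^k-z^k\|$ satisfy $\delta_0\le\varepsilon_{\Psi'}$ and $\delta_{k+1}\le(1+hL_{F_n})\delta_k+h\varepsilon_{F_n}$. Hence $\delta_k\le(\varepsilon_{\Psi'}+\varepsilon_{F_n}T)e^{L_{F_n}T}$. The claim follows from Theorem 4 and the triangle inequality. ∎

**Remark 3.** Suppose that $\mathcal M$ is invariant. The second case of Theorem 2, with $T$ large, shows that any decoder with the property of Theorem 4 is nondifferentiable at every point of $\Psi'(\mathcal M)$.

**Remark 4.** For infinitely many $m$, the dimension $2m+2$ is within three of the best possible general bound. Let $m-1\ge2$ be a power of two, and let the flow rotate the second factor of $\mathcal M\cong\mathbb{RP}^{m-1}\times S^1$. An exact encoder is a smooth embedding of $\mathcal M$, because it has a Lipschitz left inverse. The normal Stiefel–Whitney class $\bar w_{m-2}(\mathcal M)$ is nonzero, whereas an embedding of codimension $j$ forces $\bar w_i=0$ for $i\ge j$ [11, §4 and §11]. Hence $n\ge2m-1$.

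## 6 Analytical tests

### 6.1 Test 1: a closed orbit

For a single closed orbit, such as an orbit of the harmonic oscillator, the optimal latent dimension can be found exactly.

**Proposition 7 (Three latent variables).** *Let $\mathcal M$ be a closed orbit of period at most $T$, and let the scheme be FE. Every exact autoencoder with $n\le2$ satisfies $\liminf_{h\to0} e_T(h)/h>0$. There is one with $n=3$ such that $e_T(h)=\mathcal O(h^p)$ for every $p$.*

*Proof.* Rescale time so that the period is one, and parametrize the orbit by $\gamma(\theta)$, $\theta\in\mathbb R/\mathbb Z$.

*Lower bound.* A circle does not embed in $\mathbb R$, so let $n=2$. The curve $y=\Psi'\circ\gamma$ is simple and closed, and it is regular because $\Psi$ is Lipschitz. By the theorem of turning tangents, there are $s\in(0,1)$ and $\lambda>0$ with $\dot y(-s)=-\lambda\dot y(0)$. For the trajectory of $k=\lfloor s/h\rfloor$ steps ending at $\gamma(0)$, Proposition 2 gives

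$$
Q^k[\Psi']=y(0)-\tfrac{1+\lambda}2h\,\dot y(0)+\mathcal O(h^2)=y\big(-\tfrac{1+\lambda}2h\big)+\mathcal O(h^2).
$$

This point is decoded as $\gamma(-\frac{1+\lambda}2h)+\mathcal O(h^2)$. Hence $d_T(h)\ge ch$, and Proposition 1 applies.

*Construction.* Let $\varsigma=1-100\theta^2$, and let $b$ be the periodic function of mean one that is proportional to $e^{-1/\varsigma}$ for $|\theta|<1/10$ and vanishes on the rest of the circle. For $i=1,2,3$, put $b_i(\theta)=b(\theta-i/3)$ and $U_i=\operatorname{supp}b_i$. Let $f_i$ be a periodic primitive of $1-b_i$, and take $\Psi'=(f_1,f_2,f_3)$, extended smoothly to $\mathbb R^N$. This map is injective on the orbit: any two points lie outside a common $U_i$, and $f_i$ has slope one on the complementary arc.

Consider a trajectory from $\theta_0$ to $\theta$. Formula (7) with $\kappa=Y(0)-y(0)$ gives

$$
Q^k[f_i]-f_i(\theta)=g_i(\theta)-g_i(\theta_0)+\mathcal O(h^{p+1}),\qquad
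g_i=\tfrac h2b_i-\sum_{r=2}^pa_rh^rb_i^{(r-1)}.
$$

We have $|b^{(r)}|\le C_r\varsigma^{-2r}b$ where $b>0$. For small $h$, the first term of $g_i$ therefore dominates where $\varsigma\ge h^{1/3}$, while all terms are $\mathcal O(h^p)$ elsewhere. Thus $g_i\ge-Ch^p$. Setting $w_i=g_i(\theta)-\max\{g_i(\theta_0),0\}$, we obtain

$$
Q^k[\Psi']=\Psi'(\gamma(\theta))+w+\mathcal O(h^p),\qquad \|w\|=\mathcal O(h).
$$

The pair $(\gamma(\theta),w)$ is correctable, and in addition $w_j\le0$ whenever $\theta\notin U_j$.

For pairs with this sign condition, the proof of Proposition 6 works with $\Phi=\Psi'$ and $\Pi=\mathrm{Id}$. Indeed, after deleting the entry $i$, the vectors $w_\nu-w'_\nu$ lie in the closed symmetric cone $\{(v_1,v_2):v_1v_2\le0\}$. The limiting tangent vector is a nonzero multiple of $(1,1)$, which contradicts (11). We define the decoder by (12) on these pairs and conclude as in Theorem 4. ∎

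In this example the latent variables are three clocks that are reset in turn. Starting during a reset can only delay that clock, up to a negligible error. The phase is therefore given by the more advanced of two clocks that are not being reset.

### 6.2 Test 2: variable timestep

**Proposition 8 (Barrier for nonuniform grids).** *Let $u:[0,\tau]\to\mathcal M$ run once around a closed orbit. For every exact autoencoder there are $c>0$ and an increasing diffeomorphism $\chi:[0,1]\to[0,\tau]$ such that FE on the grid $t_k=\chi(k/K)$ has maximal reconstruction error at least $c/K$ for all large $K$.*

*Proof.* Let $y=\Psi'\circ u$. The vectors $\int_0^\tau\psi\,\ddot y\,dt$, with $\psi$ a smooth scalar function, form a linear subspace. If a linear functional $\Lambda$ annihilates this subspace, then $\Lambda y$ is affine and periodic, so $\Lambda\dot y=0$. Hence some $\psi$ satisfies $\int_0^\tau\psi\,\ddot y\,dt=\dot y(\tau)$. Since $\int_0^\tau\ddot y\,dt=0$, we may add a constant and assume that $\psi>0$.

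Let $\lambda=\int_0^\tau dt/\psi$, and let $\chi$ solve $\dot\chi=\lambda\psi(\chi)$ with $\chi(0)=0$. The steps are $h_k=\lambda\psi(t_k)/K+\mathcal O(K^{-2})$, so

$$
\begin{aligned}
Q:=y(0)+\sum_{k<K}h_k\dot y(t_k)&=y(\tau)-\frac12\sum_{k<K}h_k^2\,\ddot y(t_k)+\mathcal O(K^{-2})\\
&=y\Big(\tau-\frac{\lambda}{2K}\Big)+\mathcal O(K^{-2}).
\end{aligned}
$$

Thus $\|\Psi(Q)-u(\tau)\|\ge c'/K$ with $c'>0$. As in Proposition 1, $\|z^K-Q\|$ is at most a constant times the maximal reconstruction error. The claim follows. ∎

### 6.3 Test 3: a parameter in the right-hand side

In [1], $F_N$ may depend on a parameter $\mu$ that is passed to $F_n$ but not to the autoencoder. The map $(t,\mu)\mapsto u_N(t;\mu)$ is assumed to be locally injective [1, Theorem 3], and the error is measured only from the prescribed initial states. In that generality the exponent in (1) is optimal, even without equilibria or closed orbits.

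**Proposition 9 (Barrier with one scalar parameter).** *For every scheme there is a smooth parametric ODE in $\mathbb R^3$, with $\mu\in[0,1]$ and $T=1$, whose solution map is locally injective and whose solution set is a cylinder, such that every exact autoencoder satisfies*

$$
\limsup_{h\to0}\;h^{-P}\max_{\mu}\max_{t_k\le1}\|\Psi(z^k)-u_N(t_k;\mu)\|>0.
$$

*Proof.* Choose a small $\epsilon$ with $\epsilon a_P<0$, and put

$$
r(t;\mu)=t+\epsilon\mu\,t^{P+1}(t-1)^P,\qquad
u_N(t;\mu)=\big(r(t;\mu),\cos2\pi\mu,\sin2\pi\mu\big).
$$

Each $r(\cdot;\mu)$ is a diffeomorphism of $[0,1]$. Hence $u_N$ solves an ODE with a smooth right-hand side of the form $(f(u_1;\mu),0,0)$. The solution map is an immersion onto $[0,1]\times S^1$.

Let $g(r)=\Psi'(r,1,0)$, $h=1/K$ and $\delta=-\epsilon a_PP!\,h^P>0$. For $\mu=1$, Proposition 2 shows that the quadrature after $K$ steps of size $h$ equals

$$
g(1)-\delta\,\dot g(1)+a_Ph^P\big(g^{(P)}(1)-g^{(P)}(0)\big)+\mathcal O(h^{P+1}).
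$$

For $\mu=0$, the quadrature after $K$ steps of size $(1-\delta)h$ has the same expansion. The two exact final states are $(1,1,0)$ and $(1-\delta,1,0)$. Since $\Psi$ is Lipschitz, one of the two quadratures is decoded with error at least $\delta/2-\mathcal O(h^{P+1})$. Inequality (6), which holds for each fixed $\mu$, transfers this bound to the numerical solution, up to a constant factor. ∎

## 7 Conclusions

We have determined how far the choice of an exact autoencoder can improve the time discretization term in the bound of [1], for smooth autonomous dynamics, arbitrary initial states and uniform timesteps.

First, in the absence of equilibria, the order of the scheme is no limitation. One autoencoder with $2m+2$ latent variables makes every convergent linear multistep scheme converge faster than any power of the timestep.

Second, the exponent $P$ is optimal for every exact autoencoder in the presence of an interior equilibrium with a nonzero eigenvalue. It is also optimal for some problems whose parameter is hidden from the autoencoder.

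Third, the regularity of the decoder matters. With the right-hand side (2), differentiability at one point of an encoded closed orbit of period at most $T$ already limits the order to $P$.

These results concern the order of convergence, not the computational cost. We have not estimated $C_p$, the Lipschitz constant of the decoder, or the size of the networks needed in Corollary 1, and we do not claim that standard training finds such an autoencoder. We also leave open whether infinite order is possible on a closed orbit of period at most $T$ with a smooth decoder and a smooth latent right-hand side that differs from (2) off the encoded orbit.
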